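# The Exact Memory Requirement of One-Pass Detection for Filamentary Objects in Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of at least $L$ pixels with mean $\mu$ may be hidden in an $m$-by-$n$ image of standard Gaussian noise. The image is read once, column by column, and only $s$ bits are carried between columns. For a fixed known $\mu>0$ and a fixed bound $C$ on the steps of the chain, we prove that the minimax risk is $\exp(-\kappa s/s^*)+o(1)$, where
$$s^*=m\,(\log_2L)\exp\{-(\sqrt{2\log L}+\mu)^2/2\},$$
provided that $L\gg\log(mn)$ and $s^*\gg\log^6(mn)$. The constant $\kappa=\kappa(\mu,C)$ is the value of a stopping game. It has a closed form for horizontal chains, and it decays at least exponentially in $1/\mu$ when the chain may bend. A two-step algorithm, which thresholds the pixels and tracks the significant ones, matches the lower bound. For fixed $m$ and $L=\lceil n^\alpha\rceil$, $0<\alpha<1$, we also find to first order the number of states needed by a time-invariant machine that stops at an alarm.

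## I. Introduction

Storage is a basic constraint in image processing. A scanning sensor delivers its image one line at a time, and whatever the detector does not keep is lost. We ask how much must be kept in order to detect a faint filament.

In [1], Ni, Cao and Huo detect a chain with good continuation by marking the pixels above a threshold and examining the chains of marked pixels. They give sufficient conditions on the signal strength, and their algorithm uses $O(mn\log(mn))$ time and storage. Even when their recursions are run column by column, they keep at least one number per row. In [2] and [3], the authors show that a path crossing a square lattice can be detected with a signal tending to zero, when storage is unrestricted. In [4], a one-pass line segment detector is designed with memory proportional to the length of a scan line.

Lower bounds on memory are known for related problems. Detecting a horizontal chain is a Gaussian version of the hide-and-seek problem of [5]. The closest result to ours is the distributed data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff [6]. Applied to a truncated Gaussian, it gives a lower bound of order $s^*/\log L$ in our notation. It treats all past memory states as still available, so it does not register the cost of holding a candidate while it is verified. In [7], the authors obtain multi-pass bounds for sparse Gaussian means and other planted structures, with logarithmic or small polynomial losses. Testing with finitely many states goes back to [8] and is surveyed in [9]. To our knowledge, the limiting risk under a memory constraint was not known even for a horizontal chain.

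In this paper, we determine that risk for fixed $\mu$ and $C$, under the growth conditions (2) below. For example, let $m=n$ and $L=\lceil n^\alpha\rceil$ with $0<\alpha<1$. Then an asymptotically powerful one-pass test exists if and only if
$$s\gg n^{1-\alpha}(\log n)\,e^{-\mu\sqrt{2\alpha\log n}}.$$

The scale $s^*$ has a simple meaning. The brightest pixels of the chain have intensity near $\sqrt{2\log L}+\mu$. A detector can record every pixel that is about this bright, at roughly $\log_2L$ bits per address, and then check whether a chain leaves it. The constant $\kappa$ is the best ratio of the probability of confirming a true candidate to the time for which a false one occupies the memory.

The result has three features. First, the lower bound covers arbitrary randomized, time-varying detectors with unlimited computation, and its constant is exact. Second, the upper bound holds for every fixed $\mu>0$. The thresholding idea of [1], with a much higher threshold and a sequential second step, is thus an optimal use of memory. Third, the shape of the chain has a large price: as $\mu\to0$, $1/\kappa$ grows like $2/\mu^2$ for horizontal chains and at least like $e^{c/\mu}$ for bending ones.

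Section II gives the model and the algorithm. Section III states the error bounds and the lower bound. Section IV evaluates $\kappa$, and Section V treats a fixed number of rows. The proofs are in the Appendix.

## II. Statistical model

### A. Model and Notations

Pixel $(i,j)$ lies in row $i\le m$ and column $j\le n$. A *chain* $\mathcal L$ has one pixel in each of a set of consecutive columns, and the rows of successive pixels differ by at most an integer $C\ge0$. The intensities $X_{i,j}$ are independent. We test
$$\mathbb H_0:\ X_{i,j}\sim N(0,1)\text{ for all }(i,j)$$
versus
$$\mathbb H_1:\ X_{i,j}\sim N(\mu\mathbf 1\{(i,j)\in\mathcal L\},1)\text{ for some chain with }|\mathcal L|\ge L.$$
The corresponding laws are $\mathbb P_0$ and $\mathbb P_{\mathcal L}$. The parameters $\mu$, $C$ and $L\le n$ are known, and $\mu$ and $C$ are fixed. We write $\bar\Phi$ for the standard normal tail and $\log$ for the natural logarithm.

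**Definition II.1.** An *$s$-bit detector* starts from a fixed state $M_0$ and computes
$$M_j=f_j(M_{j-1},X_{1,j},\dots,X_{m,j},U_j)\in\{0,1\}^s,$$
where the $f_j$ are measurable and the $U_j$ are independent random coins. Its decision is a function of $M_n$. Its *risk* is
$$\mathbb P_0(\text{reject})+\max_{|\mathcal L|\ge L}\mathbb P_{\mathcal L}(\text{accept}),$$
and $\mathcal R(s)$ is the infimum of the risk over all $s$-bit detectors.

Work space used within one column is not counted. Put
$$z=\sqrt{2\log L},\qquad K=e^{\mu z+\mu^2/2},\qquad s^*=\frac{m\log_2L}{LK}.\tag{1}$$
Note that $K=L^{o(1)}$. Except in Section V, we assume that, as $n\to\infty$,
$$L/\log(mn)\to\infty,\qquad s^*/\log^6(mn)\to\infty.\tag{2}$$
In particular, $m/L\to\infty$.

To define $\kappa$, consider an image on the half-plane $\mathbb Z\times\{1,2,\dots\}$, and let $\mathbb Q_0$ be the law of pure noise. For $w\in\{-C,\dots,C\}^{\mathbb N}$, let $\mathbb Q_w$ be the law with mean $\mu$ at the pixels $(w_1+\dots+w_j,\,j)$, $j\ge1$. Let $\theta$ denote the shift of $w$. For a stationary law $\nu$ of $w$, put $\mathbb Q_\nu=\int\mathbb Q_w\,d\nu(w)$.

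**Definition II.2.** A *tracking rule* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ with respect to the columns of the half-plane and an independent initial coin. With $\nu$ ranging over stationary laws, define
$$\kappa=\sup_{\mathbb E_0\tau<\infty}\ \inf_\nu\frac{\mathbb Q_\nu(\tau=\infty)}{\mathbb E_0\tau},\qquad \kappa_k=\inf_\nu\ \sup_{\tau\le k+1}\frac{\mathbb Q_\nu(\tau>k)}{\mathbb E_0\tau}.$$

Stopping means abandoning a candidate. The algorithm uses $\kappa$ and the lower bound uses $\kappa_k$. The next lemma connects them.

**Lemma II.3.** We have $0<\kappa\le1$ and $\kappa_k\to\kappa$. For each $\epsilon>0$ there are a tracking rule $\tau$ and a constant $c$ such that:

1. $\tau$ uses only pixels with $|i|\le cj$, and it sees these pixels and its coin only through fixed finite quantizers;
2. $\mathbb Q_0(\tau>j)\le ce^{-j/c}$ for all $j$;
3. $\sum_{t=0}^{N-1}\mathbb Q_{\theta^tw}(\tau=\infty)\ge N(\kappa-\epsilon)\mathbb E_0\tau-c$ for all $w$ and $N$.

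### B. Algorithm

Suppose that $s/s^*\to\lambda\in(0,\infty)$. Fix $0<\epsilon<\kappa$ and take $\tau$ and $c$ from Lemma II.3. Define a threshold $x^*$ and a horizon $b$ by
$$p=\bar\Phi(x^*)=\frac{(1-\epsilon)s}{m(\log_2L)\,\mathbb E_0\tau},\qquad b=\lceil2c\log(mn)\rceil.\tag{3}$$
Rows outside the image are filled with simulated noise as needed. Each column is processed in two steps.

- **Step I:** Open a *track* at every significant pixel, that is, every pixel with $X_{i,j}>x^*$. The track has age $0$ and its own coin.
- **Step II:** Pass the column to each older track. A track runs $\tau$ with its significant pixel as the origin, and it is deleted when $\tau$ stops. Reject $\mathbb H_0$ if a track is still open at age $b$, or if the list of open tracks does not fit in $s$ bits.

If no rejection has occurred after column $n$, accept $\mathbb H_0$.

### C. Storage cost

The state consists of an alarm bit, the number of open tracks, the multiset of their starting rows, and one self-delimiting record per track. The record of a track of age $a$ holds its age, its quantized coin and its quantized pixels, in $O((a+1)^2)$ bits.

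**Lemma II.4.** Under $\mathbb H_0$ and (2), with probability tending to one, this description fits in $s$ bits after every column.

## III. Asymptotic properties

### A. Behavior under $\mathbb H_0$

The probability that some track is open at age $b$ is at most $mn\,ce^{-b/c}\le c/(mn)$. Together with Lemma II.4, this gives the following.

**Theorem III.1.** Under (2), the type-I error of the algorithm tends to zero.

### B. Asymptotic behavior under $\mathbb H_1$

The number of successful tracks that start on the chain is approximately Poisson.

**Theorem III.2.** Under (2), uniformly over chains with $|\mathcal L|\ge L$, the type-II error of the algorithm is at most
$$\exp\{-(1-\epsilon)(\kappa-\epsilon)\lambda\}+o(1).$$

### C. Asymptotic optimality

The main work is to show that no other use of the memory does better.

**Theorem III.3.** Suppose that $L\to\infty$, $m/L\to\infty$ and $s\le\lambda s^*$ for a fixed $\lambda>0$. Then $\liminf\mathcal R(s)\ge e^{-\kappa\lambda}$.

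Now let $\epsilon\to0$ in Theorem III.2. The cases $s/s^*\to0$ and $s/s^*\to\infty$ follow because $\mathcal R$ is nonincreasing and at most one. Passing to subsequences gives our main result.

**Theorem III.4.** Fix $\mu>0$ and $C\ge0$, and assume (2). For every sequence $s=s(n)$,
$$\mathcal R(s)=\exp(-\kappa s/s^*)+o(1).$$
In particular, asymptotically powerful $s$-bit detectors exist if and only if $s/s^*\to\infty$.

## IV. Numerical study

By Theorem III.4, a risk $\delta\in(0,1)$ costs $(1+o(1))\kappa^{-1}s^*\log(1/\delta)$ bits. We now examine the factor $1/\kappa$.

### A. $C=0$

**Theorem IV.1.** For $C=0$, it is optimal to stop when the likelihood ratio first falls to $1$ or below, and
$$\kappa(\mu,0)=\exp\Big\{-2\sum_{j\ge1}\frac{\bar\Phi(\mu\sqrt j/2)}{j}\Big\}.$$

The same rule appears in quickest search over many sequences [10]. The expression is $\mu^2/2$ times Siegmund's overshoot function, which tends to one as $\mu\to0$ [11]. The table evaluates the series at the signal levels pictured in [1, Fig. 1]. These are limiting constants, and we make no claim about their accuracy for small images.

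| $\mu$ | 1.0 | 2.5 | 4.0 |
|---|---|---|---|
| $\kappa(\mu,0)$ | 0.28 | 0.77 | 0.95 |

### B. $C\ge1$

By definition, $\kappa(\mu,C)\le\kappa(\mu,0)$. For weak signals the gap is large.

**Theorem IV.2.** For $C\ge1$ and $\mu>0$,
$$\log_2\frac1{\kappa(\mu,C)}\ge\frac1{8\sqrt{e^{\mu^2}-1}}-1.$$

## V. Extension

Most of [1] concerns a fixed number of rows, a case that (2) excludes. Very little memory is needed there, so we count states and do not allow a free clock. An *$S$-state alarm machine* is a detector with $S$ states whose update $f_j=f$ does not depend on $j$. It has an absorbing alarm state, and it rejects exactly when this state is reached. Its design may depend on $n$.

**Theorem V.1.** Fix $m\ge1$, $C\ge0$, $\mu>0$ and $\alpha,\epsilon\in(0,1)$. Let $L=\lceil n^\alpha\rceil$ and
$$S^*=\frac{\log(n/L)}{(1+m^{-1/2})\mu\sqrt{2\log L}}\sim\frac{(1-\alpha)\sqrt{\log n}}{(1+m^{-1/2})\mu\sqrt{2\alpha}}.$$
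There are alarm machines with at most $(1+\epsilon)S^*$ states whose risk tends to zero. Every sequence of alarm machines with at most $(1-\epsilon)S^*$ states has risk at least $1-o(1)$.

For comparison, the longest run test of [1] counts up to order $\log n$. Note also that $S^*$ does not depend on $C$, whereas $\kappa$ does.

## VI. Conclusion

Under (2), we have found the limiting minimax risk of one-pass chain detection for every memory size. Thresholding followed by sequential tracking attains it. For images of fixed height, we have found the number of states that an alarm machine needs. The exact decay of $\kappa(\mu,C)$ as $\mu\to0$ for $C\ge1$, and the effect of several passes, are not determined here.

## Appendix A. Proof of Lemma II.3

We use the following fact twice. Under finitely many laws at once, any event can be approximated by a finite union of boxes in finitely many coordinates. Hence a test, or a stopping rule with bounded horizon, can be replaced by a quantized one with an arbitrarily small change in its probabilities.

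**A test on a rectangle.** We use the quadratic statistic of [3, Proposition 2.2], which comes from Lacoin's work on polymers. Let $C'=\max(C,1)$, and take a rectangle with $D$ columns and $3C'D$ rows. For pixels $u,v$ whose columns differ by $g\ge1$ and whose rows differ by at most $C'g$, put $A_{uv}=1/g$. All other entries are zero.

Under noise, $X^\top AX$ has mean zero and variance $2\|A\|_F^2=O(D^2\log D)$. If a chain $\mathcal L$ crosses the rectangle, the mean is $(2+o(1))\mu^2D\log D$ and the variance increases by $4\mu^2\|A\mathbf 1_{\mathcal L}\|^2$.

A pixel at vertical distance $d$ from the chain interacts with chain pixels only at column distances $g\ge d/(2C')$. Its entry in $A\mathbf 1_{\mathcal L}$ is therefore $O(1+\log\frac{3C'D}{d+1})$, and so $\|A\mathbf 1_{\mathcal L}\|^2=O(D^2)$. By Chebyshev's inequality, thresholding at half the mean makes both errors $O(1/\log D)$. For any $\gamma>0$, we can thus fix $D$ and a quantized test with both errors at most $\gamma$.

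**A rule that rarely loses a chain.** Let rectangle $(a,r)$ have columns $(r-1)D+1,\dots,rD$ and rows $[(a-1)C'D,(a+2)C'D)$. Flag it if the test rejects. A *route* is an integer sequence with $a_1=0$ and $|a_{l+1}-a_l|\le1$. Let $\sigma$ be the first time $rD$ at which no route has at least $r/2$ flags among $(a_1,1),\dots,(a_r,r)$.

Every chain from the origin crosses the rectangles of a route: choose $a_l$ so that its row at column $(l-1)D$ lies in $[a_lC'D,(a_l+1)C'D)$. The flags along a route are independent, so
$$\mathbb Q_0(\sigma>rD)\le(6\sqrt\gamma)^r,\qquad \mathbb Q_w(\sigma<\infty)\le\sum_{r\ge1}(2\sqrt\gamma)^r.$$
Given $\eta\in(0,1)$, choose $\gamma<1/36$ so that the last sum is at most $\eta$. Then $\sigma$ has properties 1 and 2, and $\kappa\ge(1-\eta)/\mathbb E_0\sigma>0$.

**The minimax step.** Replacing $\tau$ by $\min(\tau,k+1)$ shows that $\kappa\le\kappa_k\le1$.

The payoff $\mathbb Q_\nu(\tau>k)-\kappa_k\mathbb E_0\tau$ is affine in the $k$-coordinate marginal of $\nu$. It is also affine in the finite vector $((\mathbb Q_w(\tau>k))_w,\mathbb E_0\tau)$. Both range over bounded convex sets when $\tau\le k+1$. For each $\nu$, the supremum of the payoff is nonnegative. The minimax theorem, applied to the closures of these sets, and quantization give a quantized rule $\tau_1\le k+1$ with
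$$\mathbb Q_\nu(\tau_1>k)\ge\kappa_k\mathbb E_0\tau_1-\eta\quad\text{for all stationary }\nu.$$

Put $\tau=\min(\tau_1,\sigma)$ if $\tau_1\le k$, and $\tau=\sigma$ otherwise. This rule has properties 1 and 2, and $\mathbb Q_w(\tau=\infty)\ge\mathbb Q_w(\tau_1>k)-\eta$. For all large $k$,
$$\mathbb E_0\tau\le\mathbb E_0\tau_1+\mathbb E_0(\sigma-k-1)_+\le\mathbb E_0\tau_1+\eta.$$
Since $\mathbb E_0\tau\ge1$, we obtain
$$\mathbb Q_\nu(\tau_1>k)-\eta\ge(\kappa_k-3\eta)\mathbb E_0\tau.\tag{4}$$
Thus $\kappa\ge\kappa_k-3\eta$ for large $k$, which proves $\kappa_k\to\kappa$.

Finally, repeat $w_1,\dots,w_N$ periodically with a uniform random phase. This gives a stationary $\nu$ for which $N\mathbb Q_\nu(\tau_1>k)$ differs from $\sum_{t<N}\mathbb Q_{\theta^tw}(\tau_1>k)$ by at most $k$. Property 3 follows from (4) with $\eta\le\epsilon/3$. ∎

## Appendix B. Proofs of Lemma II.4 and Theorem III.2

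**Storage.** Consider the tracks generated without a memory limit. After a given column, let $N$ be the number of open tracks of age less than $b$, and let $V$ be the sum of $(\text{age}+1)^2$ over them. Then
$$\mathbb E_0N\le\bar N:=mp\,\mathbb E_0\tau=(1-\epsilon)s/\log_2L,$$
and $\mathbb E_0V=O(\bar N)$ by property 2.

Each of $N$ and $V$ is a sum over starting rows of variables in $[0,b^3]$. By property 1, the rows split into $\chi=O(b)$ classes, within each of which these variables are independent. For such a sum $W$ and $t>0$, Hölder's inequality gives
$$\mathbb E e^{tW/(\chi b^3)}\le\exp\{(e^t-1)\mathbb EW/(\chi b^3)\}.$$
By Chernoff's bound, $N\le(1+\epsilon/2)\bar N$ and $V=O(\bar N)$ except with probability $2\exp(-c'\bar N/b^4)$, for a constant $c'>0$. This is $o(1/n)$ by (2).

On that event, the multiset of rows takes at most
$$\Big\lceil\log_2\binom{m+N}{N}\Big\rceil\le(1+\epsilon/2+o(1))\bar N\log_2L$$
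bits, because $m/\bar N=L^{1+o(1)}$. The rest of the state takes $O(V+\log(mn))=o(s)$ bits. The total is below $s$ for large $n$, and a union bound over the columns proves Lemma II.4. ∎

**Power.** By (3), $p\sim(1-\epsilon)\lambda/(LK\,\mathbb E_0\tau)$. Since $LK=e^{(z+\mu)^2/2}$, Mills' ratio gives $x^*=z+\mu+o(1)$ and
$$p_1:=\bar\Phi(x^*-\mu)\sim Kp\sim\frac{(1-\epsilon)\lambda}{L\,\mathbb E_0\tau}.$$

Let $w$ be the sequence of steps of $\mathcal L$, extended by zeros. For $t\le L-b$, let $E_t$ be the event that the $t$th chain pixel is significant and its track has $\tau>b$. If any $E_t$ occurs, the algorithm rejects, possibly earlier through an overflow. We have $\mathbb P_{\mathcal L}(E_t)\ge p_1\mathbb Q_{\theta^{t-1}w}(\tau=\infty)$. Property 3 and $b=o(L)$ give
$$\sum_t\mathbb P_{\mathcal L}(E_t)\ge(1-\epsilon)(\kappa-\epsilon)\lambda-o(1).$$

The event $E_t$ is independent of the family $\{E_u:|u-t|>b\}$. In this situation, the Chen–Stein bound [12, Theorem 1] states that the probability of no $E_t$ differs from $\exp\{-\sum_t\mathbb P(E_t)\}$ by at most
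$$\sum_{|t-u|\le b}\mathbb P(E_t)\mathbb P(E_u)+\sum_{0<|t-u|\le b}\mathbb P(E_t\cap E_u).$$
Every term is at most $p_1^2$, so this is $O(b/L)=o(1)$. ∎

## Appendix C. Proof of Theorem III.3

We show that the chain has a negligible effect on the memory unless one of its very bright pixels is remembered for several columns. We then bound the probability that this happens.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, does not increase under Markov kernels, and is bounded by the Kullback–Leibler and $\chi^2$ divergences. The triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_Q\phi}\big|\le\sqrt{\sup\phi}\;H(P,Q)\qquad(\phi\ge0).\tag{5}$$

**The prior.** Fix integers $k<T$ and $\eta\in(0,1/4)$, and put $\kappa'=\kappa_k+\eta$. Choose a stationary $\nu$ such that
$$\mathbb Q_\nu(\tau>k)\le\kappa'\,\mathbb E_0\tau\quad\text{for all rules }\tau\le k+1.\tag{6}$$
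Place the chain in columns $1,\dots,L$, with steps drawn from $\nu$. Its first row is independent of the steps and uniform on $\{CL+1,\dots,m-CL\}$. Write $m'=m-2CL\sim m$, and let $\langle\cdot\rangle$ denote the average over this prior.

Cut the $L$ columns into blocks of length $T$. The last block may be shorter, and the same bounds hold for it. In Steps 1–4 we fix one block, number its columns $1,\dots,T$, and start the detector from an arbitrary fixed state. All estimates are uniform in the block, that state and the detector.

Let $v_t$ be the chain pixel in column $t$. For a pixel $v$ in one of the columns $1,\dots,u$, let $I_{v,u}$ be the mutual information of $X_v$ and $M_u$ under $\mathbb P_0$. The pixels are independent, so
$$\sum_vI_{v,u}\le s\log2\le\frac{\lambda m\log L}{LK}\quad\text{for each }u.\tag{7}$$

The likelihood ratio of one pixel is $\Lambda(x)=e^{\mu x-\mu^2/2}$, and $\Lambda(z+\mu)=K$. Define $y$ by $\Lambda(y)=B:=K/\log^2L$, and put $J=(y,z+\mu]$. Since $y\sim z$, both $\bar\Phi(y)$ and $\bar\Phi(y-\mu)$ equal $L^{-1+o(1)}$.

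**Step 1: pixels below $y$ have a negligible effect.** Let $G_0$ be the event that all chain pixels in the block are at most $y$, and let $\bar{\mathbb P}=\mathbb P_{\mathcal L}(\cdot\mid G_0)$. Under $\bar{\mathbb P}$, the chain pixels are independent, with a density $g\le2B$ relative to $N(0,1)$.

Let $\mathbb P^{(t)}$ give density $g$ to the chain pixels in the columns after $t$, and the null law to all other pixels. The law of $M_t$ under $\mathbb P^{(t)}$ is its null law. Under $\mathbb P^{(t-1)}$, it has density $\mathbb E_0[g(X_{v_t})\mid M_t]$ relative to the null law. Apply (5) with $\phi=g$ to the conditional and unconditional laws of $X_{v_t}$, square, and average over $M_t$. This shows that the two laws of $M_t$ have $H^2\le2BI_{v_t,t}$.

The same bound holds for every $M_u$, since the two measures differ only in column $t$. The triangle inequality and the Cauchy–Schwarz inequality now give, for all $u\le T$,
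$$H^2(\bar{\mathbb P}^{M_u},\mathbb P_0^{M_u})\le\Delta:=2BT\sum_tI_{v_t,t}.\tag{8}$$
A given pixel lies on the chain with prior probability at most $1/m'$. By (7), $\langle\Delta\rangle=O(1/(L\log L))=o(1/L)$.

**Step 2: few bright pixels can be remembered.** Say that $v$ is *remembered* at time $u$ on the event
$$F_{v,u}=\{\mathbb P_0(X_v\in J\mid M_u)\ge L^{-\eta}\}.$$
This event is determined by $M_u$, and its definition does not involve $\mathcal L$.

Put $\beta_{v,u}=\mathbb P_0(X_v\in J,F_{v,u})$. Then $\mathbb P_0(F_{v,u})\le L^\eta\beta_{v,u}$. Under the product of the marginals of $X_v$ and $M_u$, the event $\{X_v\in J\}\cap F_{v,u}$ therefore has probability $\beta'\le L^{-1+\eta+o(1)}\beta_{v,u}$.

The divergence between Bernoulli laws with means $\beta$ and $\beta'$ is at least $\beta\log(\beta/\beta')-\beta$. Hence $I_{v,u}\ge(1-2\eta)\beta_{v,u}\log L$ for large $L$. By (7),
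$$\sum_v\beta_{v,u}\le\frac{\lambda m}{(1-2\eta)LK}\quad\text{for each }u.\tag{9}$$

**Step 3: the probability that a chain pixel stays remembered.** For $v$ in column $t$, let
$$F_v=\bigcap_{u=t}^{\min(t+k,T)}F_{v,u}.$$
Let $G_t$ be the event that $X_{v_t}\in J$ and all other chain pixels in the block are at most $y$. Define
$$G=G_0\cup\bigcup_{t=1}^T(G_t\setminus F_{v_t}),\qquad a=\mathbb P_{\mathcal L}(G^c).$$
Then $a\le\mathbb P_{\mathcal L}(G_0^c)\le L^{-1+o(1)}$. Moreover,
$$a\le\sum_t\mathbb P_{\mathcal L}(G_t\cap F_{v_t})+T\bar\Phi(z)+T^2\bar\Phi(y-\mu)^2,\tag{10}$$
and the last two terms are $o(1/L)$.

Put $\phi=\mathbb P_{\mathcal L}(X_{v_t}\in J,F_{v_t}\mid M_{t-1})$, a function of $M_{t-1}$. By (5) and (8),
$$\mathbb P_{\mathcal L}(G_t\cap F_{v_t})\le\bar{\mathbb E}\phi\le(1+\eta)\mathbb E_0\phi+(1+1/\eta)\Delta.\tag{11}$$

Let $w$ be a sequence of $\min(k,T-t)$ steps. Let $\psi(v,w)$ be the probability of $\{X_v\in J\}\cap F_v$ when the mean is $\mu$ only at the pixels that follow $v$ along $w$. Pixels outside the image are ignored. Since $\Lambda\le K$ on $J$, we have $\mathbb E_0\phi\le K\psi(v_t,w)$, where $w$ lists the next steps of $\mathcal L$. By stationarity, a given pair $(v,w)$ has prior probability at most $\nu(w)/m'$. Thus
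$$\langle\mathbb E_0\phi\rangle\le\frac K{m'}\sum_{v\text{ in column }t}\ \sum_w\nu(w)\psi(v,w).\tag{12}$$

For $t>T-k$, we use $\psi(v,w)\le\beta_{v,t}$.

For $t\le T-k$ and $\beta_{v,t}>0$, we build a tracking rule from the detector. Draw $M_t$ from its null law conditioned on $\{X_v\in J\}\cap F_{v,t}$, and run the detector on the columns after $v$. Let $\tau$ be the first $j\in\{1,\dots,k\}$ at which $F_{v,t+j}$ fails, or $k+1$ if there is none. This is a tracking rule with origin $v$, whose coin supplies $M_t$ and the coins of the detector. By (6),
$$\sum_w\nu(w)\psi(v,w)=\beta_{v,t}\,\mathbb Q_\nu(\tau>k)\le\kappa'\beta_{v,t}\sum_{j=0}^k\mathbb Q_0(\tau>j)\le\kappa'\sum_{j=0}^k\beta_{v,t+j}.$$

When these last bounds are summed over $v$ and $t$, each pair $(v,u)$ appears at most once. Combining (9)–(12) gives
$$\langle a\rangle\le\frac{1+\eta}{1-2\eta}\cdot\frac{\lambda(\kappa'T+k)}L+o(1/L).\tag{13}$$

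**Step 4: forgotten pixels have a negligible effect.** Let $\tilde P$ be the law of $M_T$ under $\mathbb P_{\mathcal L}(\cdot\mid G)$. Write
$$\tilde P=(1-\omega)\bar{\mathbb P}^{M_T}+D,$$
where the measure $D$ comes from $G\setminus G_0$ and has mass $\omega\le\mathbb P_{\mathcal L}(G_0^c)\le L^{-1+o(1)}$.

On $G_t$, the likelihood ratio of the block is at most $K^T=L^{o(1)}$. Also, $X_v\to M_u\to M_T$ is a Markov chain under $\mathbb P_0$. For every state $\rho$, therefore,
$$\mathbb P_0(X_v\in J,\ F_{v,u}^c,\ M_T=\rho)\le L^{-\eta}\,\mathbb P_0(M_T=\rho).$$
A union bound over $t$ and $u$ shows that the density $d$ of $D$ relative to $\mathbb P_0^{M_T}$ satisfies
$$d\le2T(k+1)K^TL^{-\eta}=L^{-\eta+o(1)}.$$

Let $P'=(1-\omega)\mathbb P_0^{M_T}+D$. Convexity and (8) give $H^2(\tilde P,P')\le\Delta$. The $\chi^2$ bound gives
$$H^2(P',\mathbb P_0^{M_T})\le\mathbb E_0(d-\omega)^2\le\omega\max d=o(1/L).$$
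Hence $h^2:=H^2(\tilde P,\mathbb P_0^{M_T})$ satisfies
$$\langle h^2\rangle=o(1/L).\tag{14}$$

**Step 5: joining the blocks.** Let $Y=(Y_l)$ be the states at the ends of the $\lceil L/T\rceil$ blocks. Let $a_l$ and $h_l$ be the above quantities for block $l$, as functions of $\mathcal L$ and $Y_{l-1}$. For fixed $\mathcal L$, let $\tilde{\mathbb P}$ be the Markov law of $Y$ with the transitions $\tilde P$ of Step 4. Then, as measures on the values of $Y$,
$$\mathbb P_{\mathcal L}\ge W\,\tilde{\mathbb P},\qquad W=\prod_l(1-a_l).$$

Let $A(Y)$ be the conditional probability of acceptance. It is the same under both hypotheses, because the later columns are noise. The risk is at least
$$\mathbb E_0(1-A)+\tilde{\mathbb E}(WA)\ge\mathbb E_0W-\mathrm{TV}(\tilde{\mathbb P},\mathbb P_0^Y).\tag{15}$$

Average (15) over the prior. Under the product of the prior and $\mathbb P_0$, the chain is independent of $Y$, so (13) and (14) apply to every block.

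Write the density of $\tilde{\mathbb P}$ as $Z=\prod_l(1+\xi_l)^2$, where $1+\xi_l$ is the square root of the $l$th transition density. Given $\mathcal L$ and the earlier states, $\xi_l$ has mean $-h_l^2/2$ and second moment $h_l^2$. By (14), $\sum_lh_l^2\to0$ in mean. Hence $\sum_l\xi_l^2$ and the martingale sum $\sum_l(\xi_l+h_l^2/2)$ tend to zero in probability, and so $Z\to1$ in probability. The averaged total variation, which equals $\langle\mathbb E_0(1-Z)_+\rangle$, tends to zero.

Finally, $a_l=o(1)$ uniformly. Jensen's inequality and (13) give
$$\liminf\,\langle\mathbb E_0W\rangle\ge\exp\Big\{-\frac{1+\eta}{1-2\eta}\,\lambda\Big(\kappa_k+\eta+\frac kT\Big)\Big\}.$$
Let $T\to\infty$, then $\eta\to0$, then $k\to\infty$, and apply Lemma II.3. ∎

## Appendix D. Proofs of Theorems IV.1 and IV.2

**Horizontal chains.** Write $\mathbb Q_1$ for the only alternative, and $Z_j$ for the likelihood ratio of the first $j$ columns. Let $\xi\ge1$ be an independent variable with the law of $\sup_{j\ge0}1/Z_j$ under $\mathbb Q_1$. Then $\max(1,\xi/Z_1)$ has the law of $\xi$ under $\mathbb Q_1$.

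Put $V(x)=\mathbb E(x-\xi)_+$ and $\kappa_0=\mathbb E_1(1-\xi/Z_1)_+$. We have
$$(x-t)_+\le(x-\max(1,t))_++(1-t)_+,$$
with equality for $x\ge1$. Hence
$$\mathbb E_0V(xZ_1)=\mathbb E_1(x-\xi/Z_1)_+\le V(x)+\kappa_0,$$
again with equality for $x\ge1$. Since $V=0$ on $[0,1]$, optional stopping gives
$$\mathbb E_1[V(Z_j)/Z_j;\ \tau>j]\le\mathbb E_0V(Z_{\tau\wedge j})\le\kappa_0\,\mathbb E_0(\tau\wedge j).$$
Both inequalities are equalities for $\tau^*=\inf\{j\ge1:Z_j\le1\}$. The left side tends to $\mathbb Q_1(\tau=\infty)$, because $Z_j\to\infty$ under $\mathbb Q_1$ and $V(x)/x\uparrow1$. So $\tau^*$ is optimal.

The ladder identities for random walks [13, Section XII.7] state that
$$\mathbb Q_1(\tau^*=\infty)=e^{-\sum_j\mathbb Q_1(Z_j\le1)/j},\qquad\mathbb E_0\tau^*=e^{\sum_j\mathbb Q_0(Z_j>1)/j}.$$
Both probabilities in the exponents equal $\bar\Phi(\mu\sqrt j/2)$. ∎

**Bending chains.** We use a variant of the unpredictable paths of Häggström and Mossel [14], which were applied to detection in [2]. Put $\chi=e^{\mu^2}-1$, $r=\lfloor1/(4\sqrt\chi)\rfloor$ and $k=2^r$. The claim is trivial if $r=0$.

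For each $i=1,\dots,r$, independently cut $\mathbb Z$ into intervals of length $2^i$ with a uniform offset. Give each interval an independent uniform label in $[0,1]$. Let $q_t$ be the average of the $r$ labels at $t$, and set
$$\pi_t=\lfloor U+q_1+\dots+q_t\rfloor,$$
where $U$ is independent and uniform on $[0,1)$. The steps of $\pi$ lie in $\{0,1\}$. Their law $\nu$ is stationary, because the fractional part of $U+q_1+\dots+q_t$ is uniform and independent of $q$.

Condition on $U$, the offsets, and the labels of the intervals that meet $(-\infty,t]$. For $4\le d\le k$, choose $i$ with $2^{i+1}\le d<2^{i+2}$. Then $(t,t+d]$ contains a whole interval of length $2^i$, which contributes an independent uniform variable on $[0,2^i/r]$. So $\pi_{t+d}$ takes any given value with conditional probability at most $4r/d$. This bound is trivial for $d\le3$.

Let $N$ count the times in $1,\dots,k$ at which two independent copies of $\pi$ meet. Since $\sum_{d\le k}4r/d\le8r^2$, successive conditioning gives $\mathbb E\binom Nl\le(8r^2)^l$. The second moment of the likelihood ratio of $\mathbb Q_\nu$ on $k$ columns is therefore
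$$\mathbb E(1+\chi)^N\le\sum_{l\ge0}(8r^2\chi)^l\le2.$$
By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb Q_\nu(\tau>k)\le\sqrt{2\mathbb E_0\tau/k}\le\sqrt{2/k}\;\mathbb E_0\tau.$$
Thus $\kappa\le2^{(1-r)/2}$, and the claim follows from $r\ge1/(4\sqrt\chi)-1$. ∎

## Appendix E. Proof of Theorem V.1

**Upper bound.** We use a counter of the Hellman–Cover type [8] on $\{0,\dots,d\}$, where $d=\lfloor(1+\epsilon)S^*\rfloor-1$. It starts at $0$, and $d$ is the alarm state. For a small $\eta>0$, put $\zeta=(1-\eta)\sqrt{2\log L}$ and $q=\bar\Phi(\zeta)=L^{-(1-\eta)^2+o(1)}$.

The counter moves up if $\max_iX_{i,j}>\zeta+\mu$. Otherwise, unless it is at $0$, it moves down if $\sum_iX_{i,j}<\mu-\zeta\sqrt m$.

In a column that meets the chain, the up probability is at least $q$ and the down probability is at most $q$. Neither depends on the row of the chain. With these probabilities, the expected time to the alarm is at most $d^2/q=o(L)$ from any state. So the type-II error tends to zero.

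Under $\mathbb H_0$, the up probability is at most $m\bar\Phi(\zeta+\mu)$, which is below $q$ for large $n$. The down probability is at least $\frac12\bar\Phi(\zeta-\mu/\sqrt m)$, by Harris' inequality for two decreasing events. The ratio of the two probabilities is thus at most
$$\varrho=\exp\{-(1+m^{-1/2})\mu\zeta+O(1)\}.$$
The expected number of excursions from $0$ is at most $nq$. By the gambler's ruin formula, each reaches $d$ with probability at most $\varrho^{d-1}$. The logarithm of the type-I error is therefore at most
$$[1-(1+\epsilon)(1-\eta)]\log(n/L)+2\eta\log L+o(\log n).$$
This tends to $-\infty$ when $\eta$ is small.

**Lower bound.** Let the machine have $S\le(1-\epsilon)S^*$ states. Put $\ell=L\log n$, $z_1=\sqrt{2\log\ell}$ and $K_1=e^{\mu z_1+\mu^2/2}$. Let $G$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $\ell$. Then $\mathbb P(L\le G\le n/2)\to1$.

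Let $P$ be the transition matrix under noise, and $P_i$ the one with mean $\mu$ in row $i$. Form $P_i'$ by replacing each off-diagonal entry of $P_i$ by $\min(P_i,K_1P)$ and moving the excess to the diagonal. The excess in each row is at most $\bar\Phi(z_1)=o(1/\ell)$. So $G$ steps of $P_i$ and of $P_i'$ can be coupled to agree with probability $1-o(1)$.

A *forest* is an acyclic set of directed edges between distinct states, with at most one edge leaving each state. Its weight is the product of $\ell P(e)$ over its edges $e$. The matrix-forest theorem [15] states that the $(a,b)$ entry of
$$\mathbb EP^G=(I+\ell(I-P))^{-1}$$
is the weight of the forests in which the path from $a$ ends at $b$, divided by the weight of all forests. Replacing $P$ by $P_i'$ multiplies the numerator by at most $K_1^S$.

For the denominator, take a forest of maximal weight for $P$. It carries at least a fraction $S^{-S}$ of the total weight. Each of its edges has $P(e)\ge1/\ell$, since otherwise deleting that edge would increase the weight.

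Let $\bar x\in\mathbb R^m$ be the null mean of the column given such a transition $e$. Jensen's inequality gives
$$e^{\|\bar x\|^2}\le\mathbb E_0[e^{\bar x^\top X}\mid e]\le\ell e^{\|\bar x\|^2/2},$$
so $\|\bar x\|\le z_1$. It also gives $P_i(e)/P(e)\ge e^{\mu\bar x_i-\mu^2/2}$. The right side is at most $K_1$, so the same bound holds for $P_i'$. Therefore
$$\frac1m\sum_i\log\frac{P_i'(e)}{P(e)}\ge-\frac{\mu z_1}{\sqrt m}-\frac{\mu^2}2.$$
Sum over the edges of the forest, and choose a row $i$ that is at least average. For this row, $\mathbb E(P_i')^G\le\Gamma\,\mathbb EP^G$ entrywise, where
$$\log\Gamma=S\big[(1+m^{-1/2})\mu z_1+\mu^2+\log S\big]\le(1-\epsilon+o(1))\log(n/L).\tag{16}$$

It remains to choose the position of the chain. Let $u_t(a)$ be the null probability of rejection from state $a$ at time $t$. For $t>n$, put $u_t=u_n$ and let the machine continue on noise. Because the alarm is absorbing, $u_t(a)$ is nonincreasing in $t$, and $N_t=u_t(M_t)$ is a submartingale with values in $[0,1]$. In particular,
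$$\mathbb E_0(N_{t+g}-N_t)^2\le\mathbb E_0N_{t+g}^2-\mathbb E_0N_t^2.$$
Telescoping over $t$ gives
$$\sum_{t\ge0}\mathbb E_0[u_t(M_{t+g})-u_t(M_t)]^2\le2g+2\sum_{t\ge0}\sum_a[u_t(a)-u_{t+g}(a)]\le2(S+1)g.$$
Hence some $t\le n/2$ satisfies
$$\mathbb E_0[u_t(M_{t+G})-u_t(M_t)]^2\le4(S+1)\ell/n.$$
If the $G$ steps after time $t$ follow $P_i'$, then by (16) this expectation is at most $4\Gamma(S+1)\ell/n=o(1)$.

Now place a horizontal chain in row $i$ and columns $t+1,\dots,t+G$, conditioning on $L\le G\le n/2$. By the coupling and $u_{t+G}\le u_t$, its average rejection probability is at most
$$\mathbb E_0u_t(M_t)+o(1)=\mathbb P_0(\text{reject})+o(1).$$
The risk is therefore at least $1-o(1)$. ∎
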